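\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Correlated Sources over Broadcast Channels with Cooperating Receivers: A Larger Inner Bound and Exact Regions for Classes of Additive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahrami, Razeghi, Monemizadeh and Hodtani gave a sufficient condition for sending two correlated sources over a discrete memoryless broadcast channel whose receivers cooperate for one round over noisy links. We give a sufficient condition that admits strictly more sources, together with a necessary condition. For arbitrary sources, the two agree up to strictness of the inequalities on parallel additive channels in two cases: equal noises with any two link capacities, and arbitrarily dependent noises with a single link. The first case covers every linear finite-field broadcast channel with uniform noise. We also solve a family of binary problems with a single link. On some of them the new condition beats both the earlier one and every combination of Gray--Wyner source coding with channel coding, and the earlier condition overstates the required link capacity by an unbounded factor.
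\end{abstract}

\section{Introduction}
Source--channel separation can fail in networks, as Cover, El Gamal and Salehi showed for the multiple access channel \cite{CES}. For the discrete memoryless broadcast channel (DM-BC), the standard sufficient condition for sending correlated sources is due to Han and Costa \cite{HC}. It was corrected by Kramer and Nair \cite{KN} and given a simpler proof by Minero and Kim \cite{MK}. Necessary conditions appear in \cite{KLS,KC}, and Gray and Wyner solved the network with one common and two private noiseless links \cite{GW}. The general problem is difficult even for independent sources, where Marton's bound has recently been reported to be suboptimal \cite{HLL}.

Cooperation between receivers has been studied mainly for independent messages \cite{DS,LK,GPK,LSW}. For links in both directions, the strongest general bounds we know are those of Farsani and Yu \cite{FY}. Their bounds meet on a class of semi-deterministic channels, provided that the message sets are degraded, or that the channel is more capable and the cooperation one-sided. Correlated sources were brought into this setting by Bahrami, Razeghi, Monemizadeh and Hodtani \cite{BRMH}, whose work is the closest to ours. They combined Han--Costa coding with estimate-and-forward relaying. In their scheme a receiver describes its output without using the code, and they gave no converse.

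In this paper we enlarge the region of \cite{BRMH} and prove converses. Our scheme lets a parity check be evaluated partly at one receiver and partly at the other, possibly after a first stage of decoding (Theorem~\ref{th:suff}). Our necessary condition holds for any number of rounds (Theorem~\ref{th:nec}). Up to strictness of the inequalities, the two conditions agree for all sources on parallel additive channels that have either equal noises or a single link (Theorem~\ref{th:add}). Separation is optimal on those channels. We then solve a family of binary problems on which both separation and the condition of \cite{BRMH} can be strictly suboptimal (Theorem~\ref{th:bin}).

Several ingredients come from earlier work. Decoding before compressing goes back to Cover and El Gamal \cite{CEG}, forwarding a hash to Cover and Kim \cite{CK}, and combining linear hashes computed at different nodes to K\"orner and Marton \cite{KM}. We analyze the scheme by the binning method of Yassaee, Aref and Gohari \cite{YAG}; a general framework for unstructured codes is given in \cite{LC}. The converse tracks how each message reduces the dependence between two observations, as in \cite{LCV,HLPS}. Its refinement for a single link follows Aleksic, Razaghi and Yu \cite{ARY}. Separation is known to be optimal for orthogonal links with independent noises \cite{TCDS}, so the new content of Theorem~\ref{th:add} lies in the dependence between the noises.

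Section II gives the model, and Section III states the results and their special cases. Sections IV--VII contain the proofs, and Section VIII concludes.

\section{Preliminaries and Definitions}
\textit{Notation:} All alphabets are finite, logarithms are binary, and boldface denotes a sequence of length $n$. The source pair $(S,T)$ is memoryless and is also written $(S_1,S_2)$. For $i\in\{1,2\}$ we put $i'=3-i$. The binary entropy function is $h$, and $a*b=a(1-b)+b(1-a)$. For a variable $W$ jointly distributed with the sources, the Gray--Wyner rates are
\begin{equation}\label{eq:GW}
R_0=I(ST;W),\qquad R_i=H(S_i|W).
\end{equation}
By the support lemma \cite{EK}, $|\mathcal W|\le|\mathcal S||\mathcal T|+2$ suffices to obtain all such triples.

\textit{Definition 1:} A DM-BC with cooperating receivers consists of a memoryless channel $p(y_1,y_2|x)$ and, for $i=1,2$, a discrete memoryless link of capacity $C_i$ from receiver $i$ to receiver $i'$. The noises of the two links are independent of each other and of everything else. Our $Y_1,Y_2$ are the $Y_{11},Y_{21}$ of \cite{BRMH}.

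\textit{Definition 2:} In a code of length $n$, the transmitter maps $(\bS,\bT)$ to $\bX$. Receiver $i$ maps $\bY_i$ to $n$ inputs of its outgoing link, and it estimates $\bS_i$ from $\bY_i$ and the $n$ outputs of its incoming link. Thus there is one simultaneous round of cooperation. In an \emph{interactive} code, a link input may also depend on the link outputs that its sender has already received.

\textit{Definition 3:} The pair $(S,T)$ is \emph{admissible} if there are one-round codes whose probability of a block error at either receiver tends to zero as $n\to\infty$. It is \emph{admissible by separation} if some triple \eqref{eq:GW} lies in the capacity region for one common and two private messages.

\textit{Remark on timing:} Here the links act after the block has been received, as they do in the block Markov scheme of \cite{BRMH}. The formal definition there is stricter: the $m$th link input depends only on the first $m-1$ channel outputs. Our converses cover such codes. Section IV-E shows that the sufficient conditions in Theorems~\ref{th:add} and~\ref{th:bin} and in special case 1 below also hold under the stricter definition.

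\textit{Definition 4:} Fix a finite field $\F$ and regard every alphabet as a subset of a vector space over $\F$. A \emph{check} is a pair $(\Theta,\rho)$ consisting of a random vector and a rate $\rho>0$. It stands for $n\rho$ bits of linear equations in $\boldsymbol\Theta$. For a finite family $(\Theta_j,\rho_j)_{j\in\mathcal J}$, write $\Theta_J=(\Theta_j)_{j\in J}$ and $\rho(J)=\sum_{j\in J}\rho_j$. The family is \emph{decodable from} $B$ if
\begin{equation}\label{eq:dec}
H(\Theta_J|B,\Theta_{\mathcal J\setminus J})<\rho(J)\quad\text{for all }\emptyset\ne J\subseteq\mathcal J.
\end{equation}
It \emph{resolves} $A$ \emph{from} $B$ if also $H(A|B,\Theta_{\mathcal J})=0$.

Decodability can be verified in stages. If one family is decodable from $B$, and a second from $B$ and the variables of the first, then by the chain rule their union is decodable from $B$. In the constructions below, a check whose prescribed rate is not positive is omitted.

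\section{Main Results}
Consider a distribution
\begin{multline}\label{eq:dist}
p(s,t)\,p(u,x|s,t)\,p(y_1,y_2|x)\\
\times p(\hat y_1|y_1,d_1)\,p(\hat y_2|y_2,d_2),
\end{multline}
where $D_1$ and $D_2$ are functions of $(S,T,U,X)$. Receiver $i$ will decode $D_i$ without help and then generate $\hat Y_i$. Call the transmitter node $0$ and receiver $i$ node $i$, and put
\[
N_0=(S,T),\qquad N_i=(Y_i,D_i).
\]
The \emph{variables of node} $0$ are $(N_0,U,X)$, and those of node $i$ are $(N_i,\hat Y_i)$.

\begin{theorem}\label{th:suff}
Take a distribution \eqref{eq:dist} and finitely many checks $(\Theta_j,\rho_j)$, each assigned to a node, with $\Theta_j$ a function of that node's variables. The pair $(S,T)$ is admissible if the following hold.
\begin{itemize}
\item[(A)] For every node $\nu$ and every nonempty set $J$ of its checks, none of them identically zero,
\[
\rho(J)<H(\Theta_J|N_\nu).
\]
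\item[(B)] For $i=1,2$, some set of checks of node $0$ resolves $D_i$ from $Y_i$.
\item[(C)] For $i=1,2$, there are a set $\mathcal J_i$ of checks and functions $\Lambda_{ij}$ of the variables of node $i'$ such that
\[
(\Theta_j-\Lambda_{ij},\rho_j)_{j\in\mathcal J_i}
\]
resolves $S_i$ from $N_i$. The total rate of the checks in $\mathcal J_i$ with $\Lambda_{ij}\not\equiv0$ is zero or less than $C_{i'}$.
\end{itemize}
\end{theorem}
\textit{Proof:} See Section IV.

We call $\Lambda_{ij}$ a \emph{share}. It is the part of the check that the other receiver evaluates and sends. A check with zero share is ordinary binning. A zero check with a nonzero share is a forwarded hash, as in Wyner--Ziv coding. The scheme of \cite{BRMH} needs only these two kinds, with $D_1$ and $D_2$ constant.

\begin{theorem}\label{th:nec}
Let $Y_0=g_1(Y_1)=g_2(Y_2)$ hold almost surely for every input; $Y_0$ may be constant. If $(S,T)$ is admissible, even by interactive codes, then there are $W$, $p(x)$ and numbers $0\le b_i\le\beta_i\le C_i$ such that the rates \eqref{eq:GW} satisfy, for $i=1,2$,
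\begin{gather}
R_0+R_i\le I(X;Y_i)+C_{i'}-\beta_{i'}+b_{i'},\label{eq:n1}\\
R_0+R_1+R_2\le I(X;Y_1)+I(X;Y_2|Y_0)+b_1+b_2,\label{eq:n2}\\
b_1+b_2\le I(Y_1;Y_2|XY_0).\label{eq:n3}
\end{gather}
If $C_1=0$, there is in addition a variable $V$ such that $V\to(X,Y_2)\to Y_1$ and
\begin{equation}\label{eq:n4}
\beta_2=I(V;Y_2|XY_0),\qquad b_2\le I(V;Y_1|XY_0).
\end{equation}
\end{theorem}
\textit{Proof:} See Section V.

A \emph{parallel additive BC} has input $X=(X_0,X_1',X_2',X_1,X_2)$ and outputs
\begin{equation}\label{eq:add}
Y_i=(Y_0,\;Y_i',\;X_i+Z_i).
\end{equation}
Here $X_0\to Y_0$, $X_1'\to Y_1'$ and $X_2'\to Y_2'$ are arbitrary discrete memoryless channels with independent noises. The variables $X_i$ and $Z_i$ lie in a finite vector space $\mathcal G$, and $(Z_1,Z_2)$ is independent of the input and of the other noises. Any component may be trivial. Let $K_0$ and $K_i'$ be the capacities of $X_0\to Y_0$ and $X_i'\to Y_i'$, and put
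\[
K_i=K_i'+\log|\mathcal G|-H(Z_i).
\]

\begin{theorem}\label{th:add}
Let $(S,T)$ be any source pair and consider a parallel additive BC.

(a) Suppose $Z_1=Z_2=Z$, with $C_1,C_2$ arbitrary. Then $(S,T)$ satisfies Theorem~\ref{th:suff} if, for some $W$,
\begin{align*}
R_0+R_1&<K_0+K_1+C_2,\\
R_0+R_2&<K_0+K_2+C_1,\\
R_0+R_1+R_2&<K_0+K_1+K_2\\
&\qquad+\min\{C_1+C_2,H(Z)\}.
\end{align*}

(b) Suppose $C_1=0$, with the law of $(Z_1,Z_2)$ arbitrary. Then $(S,T)$ satisfies Theorem~\ref{th:suff} if, for some $W$ and some $V\to Z_2\to Z_1$ with $I(V;Z_2)\le C_2$,
\begin{align*}
R_0+R_1&<K_0+K_1+C_2-I(V;Z_2|Z_1),\\
R_0+R_2&<K_0+K_2,\\
R_0+R_1+R_2&<K_0+K_1+K_2+I(V;Z_1).
\end{align*}

In each case, the same condition with $\le$ in place of $<$ is necessary for admissibility, even by interactive codes.
\end{theorem}
\textit{Proof:} See Section VI.

The next result concerns the channel of \cite[Example 2]{FY}. On this channel the sources and the cooperation may have to be coded jointly.

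\begin{theorem}\label{th:bin}
Let $X$ be binary, $Y_1=Z$, $Y_2=X\oplus Z$ and $C_1=0$, where $Z\sim\mathrm{Bern}(p)$ and $0<p<\frac12$. Let $S=g(T)\oplus N$, where $g$ is binary valued, $N\sim\mathrm{Bern}(\alpha)$ is independent of $T$, and $0<\alpha<\frac12$.

(a) The pair $(S,T)$ satisfies Theorem~\ref{th:suff} if
\begin{equation}\label{eq:bin}
H(S)<C_2,\qquad H(T)<1-h(p*\alpha).
\end{equation}
The same inequalities with $\le$ are necessary for admissibility.

(b) Suppose also that $T$ is binary and not constant, $g(T)=T$, and $H(S,T)<1$. Define $p_0\in(0,\frac12)$ by $H(T)=1-h(p_0*\alpha)$. As $p\uparrow p_0$, the capacity $C_2$ required by separation has limit inferior at least $H(S,T)$, and the capacity required by \cite[Theorem 1]{BRMH} has limit inferior at least $1$.
\end{theorem}
\textit{Proof:} See Section VII.

By (a), the true threshold in (b) is $H(S)$ for every $p<p_0$, and $H(S)<H(S,T)<1$. For $\Pr\{T=1\}=\alpha=0.05$, these three numbers are about $0.453$, $0.573$ and $1$. Making $\Pr\{T=1\}$ and $\alpha$ small makes $H(S)$ arbitrarily small, so the loss of \cite{BRMH} in link capacity is an unbounded factor. The bound on separation applies to every channel code, including those of \cite{FY}.

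The following special cases relate these theorems to earlier results.

\begin{enumerate}
\item \textit{The condition of \cite{BRMH}:} Take $U=(W,U_1,U_2)$ and constant $D_1,D_2$ in \eqref{eq:dist}, and put $O_i=(Y_i,\hat Y_{i'})$. Section IV-D shows that Theorem~\ref{th:suff} applies whenever, for $i=1,2$,
\begin{gather}
I(ST;WS_iU_i)<I(WS_iU_i;O_i),\label{eq:o1}\\
I(\hat Y_i;Y_i|Y_{i'})\le C_i,\label{eq:o2}
\end{gather}
and, with $w_i=I(W;O_i)$,
\begin{align}
&H(S,T)+I(SU_1;TU_2|W)\nonumber\\
&<I(SU_1;O_1|W)+I(TU_2;O_2|W)\nonumber\\
&\quad+\min\{w_1,w_2,w_1+w_2-I(ST;W)\}.\label{eq:o3}
\end{align}
Every solution of the inequalities in \cite[Theorem 1]{BRMH} gives a solution of \eqref{eq:o1}--\eqref{eq:o3}. To see this, append the G\'acs--K\"orner common part of the sources to $W$, and append the independent link input of receiver $i$ to $\hat Y_i$. Their link constraints become \eqref{eq:o2}, no information term involving the outputs decreases, and the link outputs become redundant. Hence Theorem~\ref{th:suff} contains their theorem, and with it the Han--Costa condition. By Theorem~\ref{th:bin}, the containment is strict.

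\item \textit{Linear channels:} Let $Y_i=A_iX+B_i\Xi$, with arbitrary matrices over a finite field, an unconstrained input vector and a uniform noise vector $\Xi$. Section VI-C shows that this channel is equivalent to one in Theorem~\ref{th:add}(a). That theorem therefore applies for all sources and all link capacities.

\item \textit{Independent messages:} If $S_i=(M_0,M_i)$ with $M_0,M_1,M_2$ independent, then $W=M_0$ is optimal in Theorem~\ref{th:add} and $R_k=H(M_k)$. In case (a) this covers three messages with two-sided cooperation. For independent messages, the converse in that case also follows from \cite[Theorem 1]{FY}.

\item \textit{The cost of full cooperation:} In Theorem~\ref{th:add}(a), suppose that $H(S,T)$ equals $K_0+K_1+K_2+H(Z)$, the capacity to both outputs together. Necessity of the third inequality forces $I(S;T|W)=0$. Adding the first two then gives
\[
C_1+C_2\ge H(Z)-K_0+\min_{S\to W\to T}I(ST;W).
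\]
The last term is Wyner's common information \cite{Wy}. Adding the two single-receiver cut-set bounds gives only $I(S;T)$ in its place.
\end{enumerate}

\section{Proof of Theorem 1}
For each check $j$, draw independently a uniformly random linear map $A_j$ from the space of sequences $\boldsymbol\Theta_j$ to $\F^{\ell_j}$, where $\ell_j=\lceil n\rho_j/\log|\F|\rceil$. Put $m_j=|\F|^{\ell_j}$. Two distinct sequences have the same image with probability $1/m_j$. We use the following linear versions of the binning lemmas of \cite{YAG}. In both, the sequences are jointly i.i.d.\ and independent of the maps.

\begin{lemma}\label{le:unif}
Suppose $\rho(J)<H(\Theta_J|N)$ for every nonempty $J$. Let $F=(A_j\boldsymbol\Theta_j)_j$. Averaged over the maps, the total variation distance between the law of $(\bN,F)$ and the product of the law of $\bN$ with the uniform law tends to zero.
\end{lemma}
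\begin{proof}
Given $\bN$, restrict $P(\boldsymbol\theta|\bN)$ to the tuples with
\[
P(\boldsymbol\theta_J|\bN)\le2^{-n(H(\Theta_J|N)-\delta)}\quad\text{for all }J\neq\emptyset.
\]
The retained mass $\pi$ has mean tending to one. Let $\tilde P$ be the image of the restricted measure under the maps. Put $m_J=\prod_{j\in J}m_j$ and $m=\prod_jm_j$. Two tuples that agree exactly on $J$ collide with probability $m_J/m$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\Big(\mathbb E\sum_f\big|\tilde P(f)-\tfrac{\pi}{m}\big|\Big)^2
&\le m\,\mathbb E\sum_f\tilde P(f)^2-\pi^2\\
&\le\sum_{J\ne\emptyset}m_J2^{-n(H(\Theta_J|N)-\delta)}.
\end{align*}
This tends to zero for small $\delta$.
\end{proof}

\begin{lemma}\label{le:dec}
If $(\Sigma_j,\rho_j)_{j\in\mathcal J}$ is decodable from $B$, then all the sequences $\boldsymbol\Sigma_j$ can be recovered from $\mathbf B$ and $(A_j\boldsymbol\Sigma_j)_j$ with vanishing average error probability.
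\end{lemma}
\begin{proof}
Look for a unique tuple that has the given images and satisfies, for all nonempty $J$,
\[
P(\boldsymbol\sigma_J|\mathbf B,\boldsymbol\sigma_{\mathcal J\setminus J})\ge2^{-n(h_J+\delta)},
\]
where $h_J=H(\Sigma_J|B,\Sigma_{\mathcal J\setminus J})$. The true tuple qualifies with probability tending to one. At most $2^{n(h_J+\delta)}$ candidates differ from it exactly on $J$, and each has the right images with probability at most $2^{-n\rho(J)}$. The union bound and \eqref{eq:dec} finish the proof.
\end{proof}

\subsection{Encoding scheme}
\textit{Reference law:} Let $P$ be the law under which all variables are i.i.d.\ according to \eqref{eq:dist} and $F_j=A_j\boldsymbol\Theta_j$. Write $F^\nu$ for the values $F_j$ of the nonzero checks of node $\nu$.

\textit{Generation of the code:} In the actual code, the $F_j$ of the nonzero checks are drawn uniformly and independently in advance. For zero checks, $F_j=0$. These values and the maps are known to all nodes. Conditional laws given null events are defined arbitrarily.

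\textit{Encoding at the transmitter:} The transmitter draws $(\mathbf U,\bX)$ from $P(\,\cdot\,|\bS,\bT,F^0)$ and sends $\bX$.

\textit{Encoding at the receivers:} Receiver $i$ estimates $\mathbf D_i$ from $\bY_i$ and $F^0$, using (B) and the decoder of Lemma~\ref{le:dec}. It draws $\hat{\bY}_i$ from $P(\,\cdot\,|\bN_i,F^i)$, with this estimate in place of $\mathbf D_i$. It then sends $A_j\boldsymbol\Lambda_{i'j}$ for each nonzero share needed by the other receiver, using a channel code for its link.

\subsection{Decoding scheme}
Receiver $i$ decodes its incoming link and forms $F_j-A_j\boldsymbol\Lambda_{ij}$ for $j\in\mathcal J_i$. Under $P$, linearity gives
\[
F_j-A_j\boldsymbol\Lambda_{ij}=A_j(\boldsymbol\Theta_j-\boldsymbol\Lambda_{ij}).
\]
The receiver applies the decoder of Lemma~\ref{le:dec} with side information $\bN_i$. It then computes $\bS_i$ symbol by symbol, which (C) permits.

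\subsection{Error events}
First suppose that each receiver is given the true $\mathbf D_i$ and that the links make no errors. The law of the resulting experiment is obtained from $P$ by replacing the three kernels $P(F^\nu|\bN_\nu)$ with uniform laws. Replace those of nodes $1$ and $2$ first and that of node $0$ last. By (A) and Lemma~\ref{le:unif}, each replacement changes the law by a vanishing amount in total variation, on average over the maps.

The actual code succeeds unless one of the following occurs in this experiment.
\begin{enumerate}
\item An estimate of $\mathbf D_i$ is wrong. Under $P$ this has vanishing probability, by (B) and Lemma~\ref{le:dec}.
\item A link message is decoded wrongly. By (C), each link is unused or operates below capacity, so this has vanishing probability.
\item A final estimate is wrong. Under $P$ this has vanishing probability, by (C) and Lemma~\ref{le:dec}.
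\end{enumerate}
Hence the average error probability tends to zero. Some fixed choice of the maps, the values $F_j$ and the private randomness does at least as well as the average. This gives a deterministic one-round code and proves Theorem~\ref{th:suff}.

\subsection{Recovery of the earlier condition}
Assume \eqref{eq:o1}--\eqref{eq:o3}. If $C_i=0$, then by \eqref{eq:o2} $\hat Y_i$ is independent of the transmitter's variables given $Y_{i'}$, and we discard it. If $C_i>0$, we make \eqref{eq:o2} strict by erasing $\hat Y_i$ with a small probability. We then give node $i$ the check $(\hat Y_i,H(\hat Y_i|Y_i)-\eps)$ and a zero check of rate $I(\hat Y_i;Y_i|Y_{i'})+2\eps$ with share $\hat Y_i$. Their total rate exceeds $H(\hat Y_i|Y_{i'})$, so they resolve $\hat Y_i$ from $Y_{i'}$. Each receiver thus obtains its $O_i$.

Define
\begin{align*}
a_i&=H(S_iU_i|WO_i),& e_i&=H(WS_iU_i|O_i),\\
H_0&=H(W|ST),& H_i&=H(WU_i|ST),
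\end{align*}
and $H_{12}=H(WU_1U_2|ST)$. Put
\[
\mu=\min\{H_0,\,e_1-a_1,\,e_2-a_2\}\ge0.
\]
Inequality \eqref{eq:o1} says that $e_i<H_i$. Since
\begin{align*}
H_{12}={}&H(W)+H(SU_1|W)+H(TU_2|W)\\
&-I(SU_1;TU_2|W)-H(S,T),
\end{align*}
inequality \eqref{eq:o3} says that $e_1+e_2-\mu<H_{12}$.

Give node $0$ a check on $W$ of rate $\mu-\eps$ and, for $i=1,2$, a check on $(W,S_i,U_i)$ of rate $e_i-\mu+2\eps$. For small $\eps$, the inequalities just obtained give (A). The check on $(W,S_i,U_i)$ has rate above $a_i$, and together with the check on $W$ it has rate above $e_i$. These two therefore resolve $S_i$ from $O_i$, which gives (C). Condition (B) is empty.

\subsection{Strictly causal links}
Suppose that $((S,E),(T,E))$ is admissible for some nonconstant $E$ independent of the sources. We show that $(S,T)$ is then admissible under the stricter timing of \cite{BRMH}.

Choose $0<\rho<H(E)$ and an integer $B$ with $B\rho>2\log(|\mathcal S||\mathcal T|)$. For a large total length $L$, put $n=\lfloor L/(B+1)\rfloor$. Run the code on $B$ consecutive blocks, using the links for each block during the next one. At most $2n$ source pairs remain.

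Take the map $A$ of the check $(E,\rho)$ at length $Bn$, and represent the remaining pairs by a vector $\xi$ in its target space. The transmitter generates $E^{Bn}$ conditionally on $AE^{Bn}=\xi+\gamma$, where $\gamma$ is uniform and known to all. By Lemma~\ref{le:unif}, the sequence is within vanishing total variation of being i.i.d.\ and independent of the sources. Both receivers therefore recover it, and hence $\xi$. The randomness is then fixed as before.

In special case 1 and in Theorem~\ref{th:add}, append $E$ to $W$. The strict inequalities persist when $H(E)$ is small, so this argument applies. Section VII-A treats Theorem~\ref{th:bin}.

\section{Proof of Theorem 2}
Take interactive codes with vanishing error probability. Let $M=(M_1,\dots,M_{2n})$ list all link outputs in time order, and let $\mathcal L_i$ index the outputs of the link leaving receiver $i$. For $l\in\mathcal L_i$,
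\begin{equation}\label{eq:mk}
M_l\to(\bY_i,M^{l-1})\to(\bS,\bT,\bX,\bY_{i'}),
\end{equation}
and $M_l$ carries at most $C_i$ bits about all the other variables in \eqref{eq:mk}. Let $Q$ be a uniform time index, and let $(X,Y_0,Y_1,Y_2)$ be the channel variables at time $Q$.

\subsection{Information carried by the links}
Put $G_l=(\bY_0,M^{l-1})$ and $G=(\bY_0,M)$. Define
\begin{align*}
nd_i&=\textstyle\sum_{l\in\mathcal L_i}I(\bX;M_l|G_l),\\
n\beta_i&=\textstyle\sum_{l\in\mathcal L_i}I(\bY_i;M_l|\bX G_l),\\
nb_i&=\textstyle\sum_{l\in\mathcal L_i}I(\bY_{i'};M_l|\bX G_l).
\end{align*}
Then $d_i+\beta_i\le C_i$, and $b_i\le\beta_i$ by \eqref{eq:mk}. The same chain gives, for $l\in\mathcal L_i$,
\begin{multline*}
I(\bY_1;\bY_2|\bX G_l)-I(\bY_1;\bY_2|\bX G_{l+1})\\
=I(\bY_{i'};M_l|\bX G_l).
\end{multline*}
Summing over $l$ gives $n(b_1+b_2)\le I(\bY_1;\bY_2|\bX\bY_0)$. This is \eqref{eq:n3}, because the channel is memoryless.

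Given $\bY_i$ and the past link outputs, the terms with $l\in\mathcal L_i$ carry no information about $\bX$. Since $\bY_0$ is a function of $\bY_i$,
\begin{equation}\label{eq:c1}
I(\bX;M|\bY_i)\le\sum_{l\in\mathcal L_{i'}}I(\bX\bY_i;M_l|G_l)=n(d_{i'}+b_{i'}).
\end{equation}
The chain rule also gives
\begin{equation}\label{eq:c2}
I(\bX;G)=I(\bX;\bY_0)+n(d_1+d_2).
\end{equation}

\subsection{The source auxiliary}
Let $W=(Q,G,S^{Q-1},T^{Q-1})$, paired with the source symbols at time $Q$. The sources are memoryless and determine $\bX$, and they affect the outputs only through $\bX$. With Fano's inequality, this gives
\begin{align*}
nR_0&=I(\bS\bT;G)=I(\bX;G),\\
nR_i&\le H(\bS_i|G)\le I(\bX;\bY_i|G)+o(n).
\end{align*}
Adding these and using \eqref{eq:c1},
\begin{equation}\label{eq:c3}
n(R_0+R_i)\le I(\bX;\bY_i)+n(d_{i'}+b_{i'})+o(n).
\end{equation}
Now add the two cases of \eqref{eq:c3} and subtract \eqref{eq:c2}. The terms $d_1,d_2$ cancel, leaving
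\begin{multline*}
n(R_0+R_1+R_2)\le I(\bX;\bY_1)+I(\bX;\bY_2|\bY_0)\\
+n(b_1+b_2)+o(n).
\end{multline*}
Memorylessness gives $I(\bX;\bY_i)\le nI(X;Y_i)$ and $I(\bX;\bY_2|\bY_0)\le nI(X;Y_2|Y_0)$. Together with $d_i\le C_i-\beta_i$, this proves \eqref{eq:n1} and \eqref{eq:n2} up to $o(1)$.

\subsection{A single link}
If $C_1=0$, each output indexed by $\mathcal L_1$ is independent of everything before it. Hence $M\to\bY_2\to(\bX,\bY_1)$, and
\[
n\beta_2=I(M;\bY_2|\bX\bY_0),\quad nb_2=I(M;\bY_1|\bX\bY_0).
\]
Put $V_t=(M,\bX,\bY_0,Y_2^{t-1})$ and $V=(Q,V_Q)$. Then $V\to(X,Y_2)\to Y_1$. Given $(\bX,\bY_0)$, the output pairs are independent over time, and the law of the pair at time $t$ depends only on $(X_t,Y_{0t})$. The chain rule thus gives the equality in \eqref{eq:n4}. Moreover,
\[
H(Y_{1t}|M\bX\bY_0Y_1^{t-1})\ge H(Y_{1t}|V_tY_1^{t-1})=H(Y_{1t}|V_t),
\]
which gives the inequality in \eqref{eq:n4}.

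Finally, the support lemma bounds the alphabets of $W$ and $V$ independently of $n$, while preserving all the quantities above. Passing to a convergent subsequence proves Theorem~\ref{th:nec}.

\section{Proof of Theorem 3}
\subsection{Necessity}
Apply Theorem~\ref{th:nec} with the $Y_0$ of \eqref{eq:add}. For every input law,
\begin{gather*}
I(X;Y_i)\le K_0+K_i,\qquad I(X;Y_2|Y_0)\le K_2,\\
I(Y_1;Y_2|XY_0)=I(Z_1;Z_2).
\end{gather*}
Since $b_i\le\beta_i\le C_i$, case (a) follows.

In case (b), $b_1=\beta_1=0$. Put $\tilde V=(V,X,Y_0)$, so that $\tilde V\to Z_2\to Z_1$. The pair $(Z_1,Z_2)$ is independent of $(X,Y_0)$. Given $(X,Y_0)$, the output $Y_1'$ is independent of $(V,Z_1)$. Thus \eqref{eq:n4} gives
\[
I(\tilde V;Z_2)\le\beta_2\le C_2,\qquad b_2\le I(\tilde V;Z_1).
\]
In particular $\beta_2-b_2\ge I(\tilde V;Z_2|Z_1)$, and case (b) follows with $\tilde V$ in place of $V$.

\subsection{Sufficiency}
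In case (a), choose $b_i=\beta_i\in[0,C_i]$ with $b_1+b_2=\min\{C_1+C_2,H(Z)\}$. In case (b), put $b_1=\beta_1=0$, $b_2=I(V;Z_1)$ and $\beta_2=I(V;Z_2)$. We may assume that $\beta_i<C_i$ whenever $\beta_i>0$, by shrinking the $b_i$ slightly in (a) and erasing $V$ with a small probability in (b). Put
\begin{gather*}
P_0=K_0,\qquad P_i=K_i+b_{i'},\\
r_i=\min\{C_i-\beta_i,P_i\},\\
\Pi_0=P_0+r_1+r_2,\qquad \Pi_i=P_i-r_i.
\end{gather*}
In both cases the hypothesis implies
\begin{equation}\label{eq:pipes}
\begin{gathered}
R_0+R_i<\Pi_0+\Pi_i\quad(i=1,2),\\
R_0+R_1+R_2<\Pi_0+\Pi_1+\Pi_2.
\end{gathered}
\end{equation}
When $r_{i'}=P_{i'}$, the first line follows from the second. We construct checks that act like a common link of rate $\Pi_0$ and private links of rates $\Pi_1,\Pi_2$.

\textit{Channel checks:} Let $\F$ be the field of $\mathcal G$. Take the five inputs independent of each other and of $(S,T,W)$. Let $X_0,X_1',X_2'$ achieve capacity and let $X_1,X_2$ be uniform. Give node $0$ the checks
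\[
(X_0,H(X_0|Y_0)+\eps),\qquad(X_i',H(X_i'|Y_i')+\eps),
\]
and put $D_i=(X_0,X_i')$.

In case (a), add two checks on each $X_i$, of rates $b_i$ and $H(Z)-b_1-b_2+\eps$. Receiver $i$ uses both checks on $X_i$ with zero share. It also uses the first check on $X_{i'}$ with share $X_{i'}+Z$. Given $Y_i$, each of the resulting variables is equivalent to $Z$, and their total rate is $H(Z)+\eps$. Thus receiver $i$ resolves $Z$ and $X_i$ at link cost $b_{i'}$.

In case (b), add the check $(X_2,H(Z_2)+\eps)$ and append $X_2$ to $D_2$. Receiver 2 then knows $Z_2$ and generates $\hat Y_2=V$. Give it the check $(V,H(V|Z_2)-\eps)$ and a zero check of rate $\beta_2+2\eps$ with share $V$. These resolve $V$ at receiver 1. If $\beta_2=0$, take $V$ constant and omit both. A further check $(X_1,H(Z_1|V)+\eps)$ of node $0$ then resolves $X_1$.

Call the entropy of an input minus the total rate of its checks its \emph{spare entropy}. If this is zero at $\eps=0$, replace that input by the constant $0$. Its checks become zero checks, and the decoding statements above remain true. The spare entropies of
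\[
\tilde X_0=X_0,\qquad\tilde X_i=(X_i',X_i)
\]
are now $P_0-O(\eps)$ and $P_i-O(\eps)$.

\textit{Carrying source information:} Let $\Omega$ be a function of $(S,T,W)$. A check on $(\Omega,\tilde X_k)$ acts as a check on $\Omega$ for a receiver that has resolved $\tilde X_k$. Both receivers have resolved $\tilde X_0$, and receiver $i$ has resolved $\tilde X_i$.

A check on $(\Omega,\tilde X_i)$ can also serve receiver $i'$, at a link cost equal to its rate. In case (a), use the share $(0,X_i',X_i+Z)$. The difference is $(\Omega,0,-Z)$, and receiver $i'$ has resolved $Z$. Receiver $i$ need not know $X_i$ when it sends this share, so one round suffices. In case (b), $r_1=0$, and receiver 2 uses the share $(0,\tilde X_2)$.

We send shares for a part $r_i$ of the spare entropy $P_i$. This leaves a budget $\Pi_0$ for checks that serve both receivers and a budget $\Pi_i$ for checks that serve receiver $i$.

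\textit{Source checks:} Choose $\delta>0$ so that \eqref{eq:pipes} still holds with each $R_k$ increased by $\delta$. Put
\[
t_i=\max\{0,R_i+\delta-\Pi_i\},\qquad t_0=\Pi_0-t_1-t_2.
\]
Considering which of $t_1,t_2$ vanish, we obtain from \eqref{eq:pipes} that $t_0\ge0$ and
\begin{equation}\label{eq:t}
t_i+\Pi_i>R_i,\qquad t_0+t_i+\Pi_i>R_0+R_i.
\end{equation}
Spend $t_0$ of the common budget on $\Omega=W$. Spend $t_i$ of it, and all of $\Pi_i$, on $\Omega=(W,S_i)$. Multiply these rates by $1-\eta$, and add the check $(W,H(W|ST)-\eps)$. All these checks belong to node $0$. Choose first $\eta$ and then $\eps$ small.

The checks that involve a given $\tilde X_k$ do not exhaust its entropy, and the inputs are independent of each other and of $(S,T,W)$. Hence (A) holds. The channel checks give (B). The link from receiver $i$ is either unused or has load at most $\beta_i+2\eps+(1-\eta)r_i<C_i$.

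It remains to verify \eqref{eq:dec} for the checks on $W$ and $(W,S_i)$ that serve receiver $i$. If $J$ omits a check on $(W,S_i)$, the conditional entropy is zero. If $J$ contains all of those but omits a check on $W$, the entropy is at most $R_i$. If $J$ contains everything, the entropy is at most
\[
H(WS_i)=H(W|ST)+R_0+R_i.
\]
Both bounds are covered by \eqref{eq:t}. Thus (C) holds, and Theorem~\ref{th:add} is proved.

\subsection{Linear channels}
Consider the channel of special case 2. Let $\mathcal A$ be the space of all possible output pairs, and let $\mathcal B\subseteq\mathcal A$ be the space of noise pairs. Let $\mathcal K_i\subseteq\mathcal A$ be the kernel of the projection onto $Y_i$. The input selects an arbitrary coset of $\mathcal B$ in $\mathcal A$. The channel picks a uniform point of that coset, and receiver $i$ sees it modulo $\mathcal K_i$.

We use the classification of triples of subspaces \cite[Sec.~6.3]{Et}. It says that a finite-dimensional space with three given subspaces is a direct sum, compatible with all three, of lines and of planes that meet the three subspaces in three distinct lines.

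Apply it to $\mathcal B,\mathcal K_1,\mathcal K_2$. The channel splits into independent components, one for each summand. A line is a noiseless or a zero-capacity channel, whose output goes to one receiver or to both. On a plane, scale the two outputs so that $\mathcal B$ is the diagonal. That component is then equivalent to $(X_1+Z,X_2+Z)$ with $Z$ uniform. Collecting the components gives \eqref{eq:add} with $Z_1=Z_2$.

\section{Proof of Theorem 4}
\subsection{Sufficiency}
Let $U$ be a uniform bit independent of the sources, and put $X=U\oplus S$ and $D_2=(U,T)$. Since $Y_2=U\oplus g(T)\oplus N\oplus Z$,
\[
H(D_2|Y_2)\le H(T)+h(p*\alpha)<1=H(D_2|ST).
\]
One check on $D_2$ of intermediate rate therefore satisfies (A) and (B), and it gives $T$ to receiver 2.

Add a zero check of rate strictly between $H(S)$ and $C_2$, with share $Y_2\oplus U=S\oplus Z$. It resolves $S$ from $Y_1=Z$, so (C) holds. An independent variable $E$ of small entropy can be appended to both $D_2$ and this share. Hence Section IV-E applies as well.

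\subsection{Necessity}
Put $\psi(u)=h(p*h^{-1}(u))$ for $0\le u\le1$. For $u=h(v)$ with $0<v<\frac12$,
\[
\psi'(u)=(1-2p)\,h'(p*v)/h'(v)\in(0,1).
\]
So both $\psi(u)$ and $u-\psi(u)$ are strictly increasing. Mrs.\ Gerber's lemma \cite[Sec.~2.1]{EK} states that $H(\bY_2|B)\ge n\psi(H(\bX|B)/n)$ whenever $\mathbf Z$ is independent of $(\bX,B)$.

Suppose that a code delivers $A$ to receiver 1 and $B$ to receiver 2 with vanishing error probability, where both have alphabets of size $2^{O(n)}$. Since $\bY_1$ is independent of $A$, Fano's inequality gives
\begin{equation}\label{eq:A}
H(A)\le nC_2+o(n).
\end{equation}
It also gives $H(\bX|B)\ge H(A|B)-o(n)$ and, since $C_1=0$, $H(B)\le I(B;\bY_2)+o(n)$. If $H(A|B)/n\to u$, it follows that $u\le1$ and
\begin{equation}\label{eq:B}
H(B)/n\le1-\psi(u)+o(1).
\end{equation}
Taking $(A,B)=(\bS,\bT)$, so that $u=h(\alpha)$, completes part (a).

\subsection{Loss of separation}
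In the limits below, $\psi$ is evaluated at $p=p_0$, so that $H(T)=1-\psi(h(\alpha))$.

Applied to three independent messages, \eqref{eq:A} and \eqref{eq:B} show that separation requires
\[
R_0+R_1\le C_2,\qquad R_0+R_2\le1-\psi(R_1)
\]
for some $W$ with $|\mathcal W|\le6$. Let $p\uparrow p_0$ along any sequence, and pass to a subsequence on which the law of $(S,T,W)$ converges. In the limit, put $x=I(S;W|T)$ and $y=I(S;T|W)$. Then $R_0+R_2=H(T)+x$ and $R_1=h(\alpha)-x+y$. Hence
\[
x+\psi(h(\alpha)-x+y)\le\psi(h(\alpha)).
\]
This is impossible for $y<x$, because $\psi'<1$. For $y\ge x$ it forces $x=y=0$, because $\psi$ is strictly increasing.

Since $x=0$, the bit $N$ is independent of $(T,W)$. Since $y=0$ and $\alpha<\frac12$, the variable $W$ determines $T$. Thus in the limit
\[
R_0+R_1=H(S)+I(T;W|S)=H(S,T),
\]
which proves the claim about separation.

\subsection{Loss of the earlier condition}
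It suffices to consider solutions of \eqref{eq:o1}--\eqref{eq:o3}. As in Section IV-D, $C_1=0$ lets us take $O_2=Y_2$. Put $B=(W,T,U_2)$ and $u=H(X|B)$. We have
\begin{align*}
I(SU_1;O_1|W)-I(SU_1;TU_2|W)&\le I(SU_1;O_1|B)\\
&\le I(X;O_1|B).
\end{align*}
Therefore \eqref{eq:o1} and \eqref{eq:o3} imply
\begin{align*}
H(T)&\le I(B;Y_2),\\
H(T)+h(\alpha)&\le I(B;Y_2)+I(X;Z\hat Y_2|B).
\end{align*}
Mrs.\ Gerber's lemma gives $I(B;Y_2)\le H(Y_2)-\psi(u)$. Let
\[
\omega=\sum_{\hat y}\min\{p(\hat y|Y_2=0),\,p(\hat y|Y_2=1)\}.
\]
We can generate $\hat Y_2$ by a rule that ignores $Y_2$ on an independent event of probability $\omega$. Since $Z$ is independent of $(X,B)$, this gives $I(X;Z\hat Y_2|B)\le(1-\omega)u$.

Let $p\uparrow p_0$ along any sequence, and pass to a subsequence on which $u$, $\omega$ and the input law converge. The limits satisfy
\begin{align*}
1-\psi(h(\alpha))&\le H(Y_2)-\psi(u),\\
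1+h(\alpha)-\psi(h(\alpha))&\le H(Y_2)+u-\psi(u)-\omega u.
\end{align*}
The first line gives $u\le h(\alpha)$. Since $u-\psi(u)$ is strictly increasing, the second then forces $u=h(\alpha)$, $H(Y_2)=1$ and $\omega=0$. As $p_0<\frac12$, the limiting input is uniform.

The maximum-likelihood estimate of $Y_2$ from $\hat Y_2$ errs with probability at most $\omega$. Far enough along the subsequence, \eqref{eq:o2} and Fano's inequality therefore give
\[
C_2\ge I(\hat Y_2;Y_2|Z)\ge H(X)-h(\omega).
\]
The right side tends to $1$. This proves Theorem~\ref{th:bin}.

\section{Conclusion}
We gave a sufficient condition for the DM-BC with one round of receiver cooperation that strictly contains the condition of \cite{BRMH}, and a necessary condition that holds for any number of rounds. Up to strictness of the inequalities, the sufficient condition is exact for all sources on parallel additive channels with equal noises or a single link. It is also exact for a binary family on which separation can fail. We do not claim that it is exact in general, and we have given no bounds on its auxiliary alphabets or on its number of checks. Parallel additive channels with two links and arbitrarily dependent noises remain open.

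\end{document}
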